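\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\regret}{\mathbf{Regret}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\clip}{\mathrm{clip}}
\allowdisplaybreaks

\title{Linear Contextual Bandits with Unknown Corruptions\\ and Unknown Variances}
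\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear contextual bandits in dimension $d$ with adaptively chosen, possibly infinite decision sets, where an adversary alters the reward function before the agent acts. For an unknown corruption level $C$, Zhao, Zhou and Gu (2021) proved the regret bound $\tilde O\big(C^2d\sqrt{\sum_t\sigma_t^2}+C^2\sqrt{dT}\big)$, where $\sigma_t^2$ is the revealed noise variance of the $t$-th action and the noise has constant range. We give an efficient algorithm that is told neither $C$ nor any variance and has regret
\[
\tilde O\Big(d\sqrt{\textstyle\sum_{t=1}^T\sigma_t^2}+\sqrt d\,C+d\sqrt{1+C}\Big).
\]
The first two terms are optimal up to logarithmic factors, and the third exceeds the second by at most $O(d^{3/2})$. On instances with gap $\Delta$, the same algorithm satisfies this bound with $d^2\max_t\sigma_t^2/\Delta$ as the first term. Its design combines (1) randomized exploration along Gram--Schmidt pivots, (2) an estimator with a mistake bound, and (3) a test of disagreement between sub-sampled copies of this estimator.
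\end{abstract}

\section{Introduction}

Bandit feedback deviates from a linear model in two ways. Random noise is often small, and an algorithm should profit when it is. Deliberate manipulation, such as fake clicks, should cost an amount proportional to its size \citep{lykouris}. The agent usually knows the size of neither, and a single surprising reward does not say which of the two occurred.

\citet{zhao21} addressed both effects for linear contextual bandits. Their main theorem gives regret $\tilde O\big(C^2d\sqrt{\sum_t\sigma_t^2}+C^2R\sqrt{dT}\big)$ for an unknown corruption level $C$ and noise of range $R$, and they asked whether the factor $C^2$ can be removed. Later work made the dependence on $C$ additive along two separate lines (Table~\ref{tab}). One line adapts to $C$ but pays $\sqrt T$ even without noise. The other keeps the dependence on the variances, but needs both $C$ and the variances as input. For arbitrary decision sets, both lines pay at least $d$ per unit of corruption.

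In this paper we obtain the benefits of both lines at once, with a corruption coefficient of $\sqrt d$. Our algorithm, Multi-level Pivot Tracking, uses estimators that may be wrong in a bounded number of rounds without knowing which. Two such estimators can be compared by counting the rounds in which they disagree. This count involves no sampling error, so adapting to $C$ does not cost $\sqrt T$. With $R$ treated as a constant, our contributions are the following.
\begin{itemize}
\item We prove the regret bound $\tilde O\big(d\sqrt{\sum_t\sigma_t^2}+\sqrt d\,C+d\sqrt{1+C}\big)$ with no knowledge of $C$ or of the variances (Theorem~\ref{thm:main}). To our knowledge, no variance-dependent bound additive in an unknown $C$ was available for this model, even with revealed variances.
\item The bound is minimax optimal up to logarithmic factors unless $1+\sum_t\sigma_t^2\ll C\ll d$. In that window a factor of at most $d^{1/4}$ remains between the upper and lower bounds.
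\item The same algorithm has regret $\tilde O\big(d^2\max_t\sigma_t^2/\Delta+\sqrt d\,C+d\sqrt{1+C}\big)$ when the gap is $\Delta$ (Theorem~\ref{thm:gap}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Regret & Decision sets & $C$ & Variances\\
\midrule
\citet{zhao21} & $C^2d\sqrt V+C^2\sqrt{dT}$ & arbitrary & unknown & revealed\\
\citet{wei} & $d^{4.5}\sqrt T+d^4C$ & arbitrary & unknown & not used\\
\citet{he22} with COBE & $d\sqrt T+dC$ & arbitrary & unknown & not used\\
\citet{liu} & $d\sqrt T+\sqrt d\,C$ & fixed & known & not used\\
\citet{yu} & $d\sqrt V+d(1+C)$ & arbitrary & known & revealed\\
Theorem~\ref{thm:main} & $d\sqrt V+\sqrt d\,C+d\sqrt{1+C}$ & arbitrary & unknown & unknown\\
\bottomrule
\end{tabular}
\caption{Bounds in the model of Section~\ref{sec:prelim} with $R=O(1)$, up to logarithms. Here $V=\sum_t\sigma_t^2$.}\label{tab}
\end{table}

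\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The map $\clip$ projects onto $[-1,1]$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

\section{Related Work}

\textbf{Stochastic Bandits with Corruptions:} \citet{lykouris} introduced the corruption model and the idea of running learners at geometrically decreasing rates. \citet{gupta} obtained an additive dependence on $C$ for multi-armed bandits. For linear bandits with a fixed decision set, \citet{liu} proved the optimal rate $\tilde O(d\sqrt T+\sqrt d\,C)$, and also discussed unknown $C$. They showed that randomized exploration is what lowers the coefficient from $d$ to $\sqrt d$, and we rely on the same effect.

\noindent\textbf{Linear Contextual Bandits with Corruptions:} \citet{wei} designed the model selection scheme COBE for unknown $C$. \citet{he22} proved $\tilde O(d\sqrt T+dC)$ for known $C$, and their algorithm can serve as the base learner of COBE. \citet{hanna} obtained $\tilde O(d\sqrt T+d^{3/2}C)$ for i.i.d.\ decision sets. The misspecification bound of \citet{foster} has the coefficient $\sqrt d$, but it multiplies a larger, root-mean-square measure of corruption.

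\noindent\textbf{Variance-Dependent Regret:} Without corruption, $\tilde O\big(d\sqrt{\sum_t\sigma_t^2}+d\big)$ is attained by \citet{zhougu} for revealed variances and by \citet{save} for unknown ones. Given the corruption level and the variances, \citet{yu} and \citet{tani} obtain this bound with an extra $dC$, and \citet{kim} treat generalized linear models. These three papers and \citet{he22} allow unbounded noise and an adversary that sees the action before corrupting it. Our results do not cover that stronger model.

\section{Preliminaries}\label{sec:prelim}

\textbf{Corrupted linear contextual bandits.} We use the model of \citet{zhao21}, except that no variance is shown to the agent. Round $t\in[T]$ runs as follows.
\begin{enumerate}
\item The environment picks a nonempty compact set $\cD_t\subset\RR^d$, possibly depending on the past.
\item It draws a reward function $r_t'(a)=\la a,\mu^*\ra+\epsilon_t(a)$ on $\cD_t$.
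\item The adversary, who sees everything so far, replaces $r_t'$ by a function $r_t$.
\item The agent sees $\cD_t$, picks $a_t\in\cD_t$ using fresh randomness, and observes only $r_t(a_t)$.
\end{enumerate}
Let $\cF_t$ be generated by everything before step 2 of round $t$. We assume $\|\mu^*\|\le B$ and, for $a\in\cD_t$,
\[
\|a\|\le A,\quad |\la a,\mu^*\ra|\le1,\quad |\epsilon_t(a)|\le R,\quad \EE[\epsilon_t(a)\mid\cF_t]=0,\quad \EE[\epsilon_t(a)^2\mid\cF_t]\le\sigma_t(a)^2 .
\]
We write $\sigma_t=\sigma_t(a_t)$. The agent knows $A,B,R,T$ and a confidence parameter $\delta\in(0,1)$. Set
\begin{equation}\label{eq:JL}
J=\lceil\log_2(2T)\rceil,\qquad L=\ln\big(5dJ^2T(1+ABT)^2/\delta\big),
\end{equation}
so that $L\ge1+\ln d$ and $J\le2L$. The fresh randomness of round $t$ consists of i.i.d.\ uniform variables $\omega_{t,1},\dots,\omega_{t,J}$, independent of $(\cF_t,r_t',r_t)$. For $\ell\in[J+1]$, let $\cF_{t,\ell}$ be generated by $\cF_t$ and $\omega_{t,1},\dots,\omega_{t,\ell-1}$. For each $\ell$, the sequence $(\cF_{t,\ell})_t$ is a filtration.

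\noindent\textbf{Corruption level.} As in \citet{zhao21},
\[
C=\frac1{R+1}\sum_{t=1}^T\sup_{a\in\cD_t}|r_t(a)-r_t'(a)| .
\]
This quantity may be random. Let $c_t=\min\{2,\ \sup_a|r_t(a)-r_t'(a)|/(R+1)\}$, and define
\[
C_2=\sum_{t=1}^Tc_t^2\le2C,\qquad \bar c_t=\EE[c_t\mid\cF_t],\qquad \bar C=\sum_{t=1}^T\bar c_t\le 2T .
\]

\noindent\textbf{Normalization.} Put $\theta^*=\mu^*/(R+1)$, $\eta_t=\epsilon_t/(R+1)$ and $y_t(a)=\clip\big(r_t(a)/(R+1)\big)$. Since $r_t'/(R+1)$ takes values in $[-1,1]$,
\begin{equation}\label{eq:y}
y_t(a)=\la a,\theta^*\ra+\eta_t(a)+\zeta_t(a)\qquad\text{with }|\zeta_t(a)|\le c_t .
\end{equation}

\noindent\textbf{Regret.} Let $a_t^*$ maximize $\la a,\mu^*\ra$ over $\cD_t$, and let $\regret(T)=\sum_{t=1}^T\la a_t^*-a_t,\mu^*\ra$. We bound this random variable with high probability. Taking $\delta=1/T$ then bounds its expectation.

\noindent\textbf{Gap.} An instance has gap $\Delta>0$ if, for all $t$ and $a\in\cD_t$, the number $\la a_t^*-a,\mu^*\ra$ is either $0$ or at least $\Delta$.

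\section{Warm up: Estimator for Known Corruption Level}\label{sec:warm}

We begin with an estimation task. In some rounds an estimator is \emph{called} with a nonempty compact set $\cX\subseteq\cD_t$ and a guess $f:\cX\to[-1,1]$ of the rewards. It outputs a vector $\hat\theta$ and may ask to play one action of $\cX$. Given an accuracy $h$, the call is a \emph{mistake} if
\[
\max_{x\in\cX}|\la x,\hat\theta-\theta^*\ra|>8h .
\]
Algorithm~\ref{alg:tracker} makes few plays and few mistakes, provided that its budget $b$ is large enough for the noise and the corruption.

\begin{algorithm}[ht]
\caption{Pivot tracker with accuracy $h\in(0,1]$, budget $b\ge50L$ and rate $\alpha\in(0,1]$}\label{alg:tracker}
\begin{algorithmic}[1]
\STATE Set $\kappa=h/b$, $W\leftarrow I/B$, $m\leftarrow0$.
\FOR{each call, in round $t$ and with input $(\cX,f)$}
\STATE Output $\hat\theta=W^{-1}m$.
\STATE Compute the pivots $(x_i,s_i,q_i)_{i\le k}$ of $\cX$. Set $S=\sum_is_i^2$ and $p_i=\alpha s_i^2/\max\{d,S\}$.
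\STATE Draw index $i$ with probability $p_i$, and no index with probability $1-\sum_ip_i$.
\STATE If $i$ is drawn, play $x_i$ and set $U_t=\big(y_t(x_i)-f(x_i)\big)q_i/s_i$. Otherwise set $U_t=0$.
\STATE With $P=\big(I+\kappa\sum_ip_iq_iq_i^\top\big)^{-1/2}$, update
\[
W\leftarrow P\Big(W+\frac1b\sum_i\frac{p_i}{s_i}q_ix_i^\top\Big),\qquad
m\leftarrow P\Big(m+\frac1b\sum_i\frac{p_i}{s_i}f(x_i)q_i+\frac{U_t}b\Big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Pivots.} Write $\tilde x=W^{-\top}x/h$. We apply Gram--Schmidt with greedy pivoting \citep{businger} to these vectors. Given $q_1,\dots,q_{i-1}$, choose $x_i\in\cX$ to maximize the distance from $\tilde x_i$ to $\mathrm{span}(q_1,\dots,q_{i-1})$, and call this distance $s_i$. If $s_i\le1$, stop with $k=i-1$. Otherwise let $s_iq_i$ be the component of $\tilde x_i$ orthogonal to the span. Thus $0\le k\le d$, the vectors $q_1,\dots,q_k$ are orthonormal, and $s_1,\dots,s_k>1$.

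\noindent\textbf{Update.} The tracker stores a linear system $W\theta\approx m$, where $W$ need not be symmetric. Each pivot adds a small multiple of the equation $\la x_i,\theta\ra\approx f(x_i)$ to the row in direction $q_i$. The term $U_t$ cancels the error of $f$ in expectation, as in doubly robust estimation \citep{dudik}.

The first lemma limits the exploration. Its proof is a determinant argument of the kind used for barycentric spanners \citep{awerbuch}.

\begin{lemma}\label{lem:budget}
The matrix $W$ is always invertible, and the sum of $\sum_ip_i$ over all calls is at most $2dLb/h$.
\end{lemma}

The second shows that an error on any action is visible along the pivot directions.

\begin{lemma}\label{lem:pivot}
If $S\le d$, then for all $x\in\cX$ and $v\in\RR^d$,
\[
|\la\tilde x,v\ra|\le\|v\|+\Big(L\sum_{i\le k}s_i^2\la q_i,v\ra^2\Big)^{1/2}.
\]
\end{lemma}

\begin{theorem}\label{thm:tracker}
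Fix $\ell\in[J]$. Suppose that the decision to call the tracker in round $t$ and its input are $\cF_{t,\ell}$-measurable, and that its draw is made with $\omega_{t,\ell}$. Put $U_t=0$ in rounds without a call. With probability at least $1-e^{-L}$, the following holds for every $n\le T$. If
\begin{equation}\label{eq:cond}
\sum_{t\le n}\EE\big[\|U_t\|^2\mid\cF_{t,\ell}\big]\le\frac{b^2}{30L}
\qquad\text{and}\qquad
\alpha\sum_{t\le n}\bar c_t\le b\sqrt d,
\end{equation}
then the tracker makes at most $4dLb/(\alpha h)$ mistakes in the first $n$ rounds.
\end{theorem}

\begin{remark}
In the bandit algorithm, a play or a mistake at accuracy $h$ costs $O(h)$. A tracker with constant rate therefore costs $\tilde O(db)$ and tolerates corruption $b\sqrt d$. The ratio of these two quantities is the coefficient $\sqrt d$ in our regret bound.
\end{remark}

\section{Algorithm for Unknown Corruption Level}\label{sec:alg}

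Algorithm~\ref{alg:main} finds suitable budgets from the data. It has three components.

\begin{algorithm}[t]
\caption{Multi-level Pivot Tracking}\label{alg:main}
\begin{algorithmic}[1]
\STATE For $\ell\in[J]$, set $h_\ell=2^{-\ell}$, $b_\ell\leftarrow50L$, $\Err_\ell\leftarrow0$, $\Sigma_\ell\leftarrow I/B^2$, $z_\ell\leftarrow0$.
\STATE For $\ell,j\in[J]$, create tracker $(\ell,j)$ with parameters $(h_\ell,b_\ell,2^{-j})$, and set $n_{\ell,j}\leftarrow0$.
\FOR{$t=1,\dots,T$}
\STATE $\cX\leftarrow\cD_t$.
\FOR{$\ell=1,\dots,J$}
\STATE If some $x\in\cX$ has $\|x\|_{\Sigma_\ell^{-1}}>1$, play it, record it at level $\ell$, and end the round.\label{line:forced}
\STATE Set $f=\clip\la\cdot,\Sigma_\ell^{-1}z_\ell\ra$. Call each tracker $(\ell,j)$ on $(\cX,f)$ to get its output $\hat\theta_j$, pivots $x_{j,i}$ and probabilities $p_{j,i}$.
\STATE Using $\omega_{t,\ell}$, draw at most one pair, taking $(j,i)$ with probability $p_{j,i}$.\label{line:draw}
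\STATE If $(j,i)$ is drawn, play $a_t=x_{j,i}$, record it at level $\ell$, and add $(y_t(a_t)-f(a_t))^2$ to $\Err_\ell$.
\STATE Update all trackers of level $\ell$, with $U_t=0$ for those that were not drawn.
\STATE Add $1$ to $n_{\ell,j}$ for every $j$ with $\max_{x\in\cX}|\la x,\hat\theta_1-\hat\theta_j\ra|>16h_\ell$.
\IF{$\Err_\ell>b_\ell^2/(100L)$, or $n_{\ell,j}>2N_{\ell,j}$ for some $j$}
\STATE Double $b_\ell$. Recreate all trackers of level $\ell$ with the new budget, and reset all $n_{\ell,j}$ to $0$.
\ENDIF
\STATE If an action was played, end the round.
\STATE $\cX\leftarrow\{x\in\cX:\la x,\hat\theta_1\ra\ge\max_{x'\in\cX}\la x',\hat\theta_1\ra-48h_\ell\}$.\label{line:elim}
\ENDFOR
\STATE If no action was played, play any element of $\cX$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Accuracy levels.} As in \citet{auer}, \citet{chu} and \citet{save}, the decision set passes through levels of increasing accuracy. Each level either plays an action or discards the actions that look poor. Here the discarding uses a point estimate with no confidence interval.

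\noindent\textbf{Residual test.} Each level runs ridge regression on its own plays. To \emph{record} $a_t$ at level $\ell$ means to add $a_ta_t^\top$ to $\Sigma_\ell$ and $y_t(a_t)a_t$ to $z_\ell$. The regression supplies the guess $f$ and need not be robust. The counter $\Err_\ell$ sums its squared residuals on the drawn actions, and comparing $\Err_\ell$ with $b_\ell^2$ enforces the first condition in \eqref{eq:cond}. The quantities $\Err_\ell$, $\Sigma_\ell$ and $z_\ell$ are never reset.

\noindent\textbf{Disagreement test.} Following \citet{lykouris} and \citet{zhao21}, each level runs learners at rates $2^{-j}$. These rates sum to less than one, so line~\ref{line:draw} is well defined and gives each tracker the marginal law required by Algorithm~\ref{alg:tracker}. Let
\[
N_{\ell,j}=2^{j+2}dLb_\ell/h_\ell
\]
be the mistake bound of Theorem~\ref{thm:tracker} for tracker $(\ell,j)$ at the current budget. If trackers $1$ and $j$ disagree more than $2N_{\ell,j}$ times, one of them has exceeded its bound, so the budget is too small. This comparison is in the spirit of \citet{lepski}, and the restart plays the role of the misspecification check of \citet{wei}.

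If $|\cD_t|\le K$, a round takes $O\big(J^2(Kd^2+d^3)\big)$ arithmetic operations. The regret bounds do not depend on $K$.

\section{Main Results}\label{sec:main}

Let $L$ be as in \eqref{eq:JL}, and define
\[
\Gamma=\sqrt d\,C+d\sqrt{L(C_2+L)}=\tilde O\big(\sqrt d\,C+d\sqrt{1+C}\big).
\]

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\regret(T)=O\Bigg(L^{7/2}d\sqrt{\sum_{t=1}^T\sigma_t^2}+L^3(R+1)\Gamma\Bigg).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} removes both the factor $C^2$ and the term $R\sqrt{dT}$ from the main theorem of \citet{zhao21}, and it uses less feedback. For $R=O(1)$ it implies every bound in Table~\ref{tab}, because $\Gamma=\tilde O(d(1+C))$ and also $\Gamma=\tilde O(\sqrt d\,C+d\sqrt T)$. At $C=0$ it recovers the rate of \citet{save}.
\end{remark}

We next give the gap-dependent bound. The algorithm does not know $\Delta$.

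\begin{theorem}\label{thm:gap}
Suppose that the instance has gap $\Delta$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\regret(T)=O\bigg(\frac{L^5d^2\max_{t\in[T]}\sigma_t^2}{\Delta}+L^3(R+1)\Gamma\bigg).
\]
\end{theorem}

\begin{remark}
The corresponding bound of \citet{zhao21} is $\tilde O\big(C^2(R^2d+d^2\max_t\sigma_t^2)/\Delta\big)$. In Theorem~\ref{thm:gap}, neither $C$ nor $R$ is divided by $\Delta$. The gap-dependent bound of \citet{wei} for linear bandits with unknown $C$ requires a fixed decision set.
\end{remark}

The term $\sqrt d\,C$ is needed even without noise. This is the misspecification lower bound of \citet{lattimore}, which we restate for the present model.

\begin{proposition}\label{prop:lower}
Let $d\ge8\ln(4T)$, $\varepsilon=\sqrt{2\ln(4T)/d}$ and $C_0>0$. For every algorithm there is a noiseless instance with $A=B=1$ and $C\le C_0$ on which $\regret(T)\ge\frac12\min\{T,\lfloor C_0/\varepsilon\rfloor\}$ with probability at least $1/2$.
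\end{proposition}

\begin{remark}\label{rem:opt}
Take $R=1$, $V=\sum_t\sigma_t^2$ and a long enough horizon. Rescaling the instance of \citet{dani} gives the lower bound $\Omega(d\sqrt V)$; see \citet{hegu} for general variance sequences. A noiseless $d$-armed bandit with one good arm gives $\Omega(d)$. With Proposition~\ref{prop:lower}, the minimax regret is therefore $\tilde\Omega(d\sqrt V+\sqrt d\,C+d)$. Our only additional term is $d\sqrt{C_2}\le d\sqrt{2C}$. It is dominated by the others if $C=O(1+V)$ or $C=\Omega(d)$. In all cases,
\[
2d\sqrt C\le\sqrt d\,C+d^{3/2}\qquad\text{and}\qquad 2d\sqrt C\le d^{1/4}\big(\sqrt d\,C+d\big).
\]
\end{remark}

\section{Proof Outline}\label{sec:outline}

This section derives Theorem~\ref{thm:main} from four lemmas, which are proved in Appendix~\ref{app:lemmas}. Let $\Psi_\ell$ be the set of rounds in which level $\ell$ plays, either in line~\ref{line:forced} or after a draw. Put
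\[
Q_\ell=|\Psi_\ell|,\qquad \Lambda_\ell=\sum_{t\in\Psi_\ell}\frac{\sigma_t^2}{(R+1)^2}.
\]
Level $\ell$ \emph{fails} in a round if its trackers are called and $\max_{x\in\cX}|\la x,\hat\theta_1-\theta^*\ra|>24h_\ell$ on the set $\cX$ given to them. Let $M_\ell$ be the number of such rounds, and let $\cR_\ell=h_\ell(Q_\ell+M_\ell)$. The regret splits over the levels.

\begin{lemma}\label{lem:decomp}
We always have $\regret(T)\le(R+1)\big(48+192\sum_{\ell\in[J]}\cR_\ell\big)$. If the instance has gap $\Delta$, the sum may be restricted to levels with $192(R+1)h_\ell\ge\Delta$.
\end{lemma}

Let $\rho_{t,\ell}=y_t(a_t)-f(a_t)$ if level $\ell$ draws a pair in round $t$, and $\rho_{t,\ell}=0$ otherwise. Let $\pi_{t,\ell}=\sum_{j,i}p_{j,i}$ if the trackers of level $\ell$ are called in round $t$, and $\pi_{t,\ell}=0$ otherwise.

\begin{definition}\label{def:event}
Let $\cE$ be the event on which the following hold for all $\ell\in[J]$ and $n\le T$:
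\begin{enumerate}
\item[(a)] the conclusion of Theorem~\ref{thm:tracker} holds for every tracker that is created;
\item[(b)] $\bar C\le2C+8L$;
\item[(c)] $\sum_{t\le n}\EE[\rho_{t,\ell}^2\mid\cF_{t,\ell}]\le2\sum_{t\le n}\rho_{t,\ell}^2+16L$;
\item[(d)] level $\ell$ draws a pair in at most $2\sum_t\pi_{t,\ell}+L$ rounds;
\item[(e)] $\sum_{t\in\Psi_\ell}\eta_t(a_t)^2\le2\Lambda_\ell+L$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:event}
$\mathbb P(\cE)\ge1-\delta$.
\end{lemma}

Write $\Err_\ell^*$ and $b_\ell^*$ for the values of $\Err_\ell$ and $b_\ell$ after round $T$. The next two lemmas bound them and relate them to the cost of the level.

\begin{lemma}\label{lem:energy}
On $\cE$, we have $\Err_\ell^*\le8(\Lambda_\ell+C_2+L)$.
\end{lemma}

\begin{lemma}\label{lem:level}
On $\cE$, we have
\[
b_\ell^*\le\max\Big\{50L,\ 20\sqrt{L\,\Err_\ell^*},\ \bar C/\sqrt d\Big\}
\qquad\text{and}\qquad
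\cR_\ell\le73JL\big(db_\ell^*+\sqrt d\,\bar C\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cE$. Lemmas~\ref{lem:energy} and~\ref{lem:level} and property (b) give
\[
db_\ell^*+\sqrt d\,\bar C\le50dL+20d\sqrt{8L(\Lambda_\ell+C_2+L)}+2\sqrt d\,(2C+8L)=O\big(d\sqrt{L\Lambda_\ell}+\Gamma\big),
\]
where the last step uses $dL\le\Gamma$. Since $J\le2L$, there is an absolute constant $K_0$ such that
\begin{equation}\label{eq:level}
\cR_\ell\le K_0L^2\big(d\sqrt{L\Lambda_\ell}+\Gamma\big)\qquad\text{for all }\ell\in[J].
\end{equation}
Now use $(R+1)^2\Lambda_\ell\le\sum_t\sigma_t^2$, sum over the $J\le2L$ levels, and apply Lemmas~\ref{lem:decomp} and~\ref{lem:event}.
\end{proof}

\section{Comparison with Model Selection-based Approaches}

A natural alternative is to run a variance-aware algorithm for known $C$ inside COBE \citep{wei}. That scheme compares the importance-weighted reward totals of its base learners. For a learner with rate $\alpha$, its test has a slack of order $\sqrt{t/\alpha}$ after $t$ rounds. Such fluctuations occur even without noise, because the best available reward changes with the decision set and each learner sees a random subset of the rounds. The resulting guarantee therefore contains $\sqrt T$.

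Our test compares predictions on the same set in the same round. It is available because Theorem~\ref{thm:tracker} bounds the mistakes of a tracker over all its calls, including those in which it does not play.

\section{Conclusion and Future Work}

We have shown that one efficient algorithm adapts to an unknown corruption level, unknown variances and an unknown gap, with optimal leading terms in the variance and in the corruption. We do not know whether the lower-order term $d\sqrt C$ is necessary. Removing it would determine the minimax regret in the remaining window $1+\sum_t\sigma_t^2\ll C\ll d$.

\appendix

\section{Proofs from Section~\ref{sec:warm}}

\subsection{Proof of Lemma~\ref{lem:budget}}

Suppose that $W$ is invertible before a call. Since $x_i^\top=h\tilde x_i^\top W$, the new matrix is
\[
P(I+\kappa G)W,\qquad\text{where } G=\sum_{i\le k}\frac{p_i}{s_i}q_i\tilde x_i^\top .
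\]
Extend $q_1,\dots,q_k$ to an orthonormal basis. We have $\tilde x_i\in\mathrm{span}(q_1,\dots,q_i)$ and $\la\tilde x_i,q_i\ra=s_i$. Hence, in this basis, $G$ is lower triangular with diagonal $(p_1,\dots,p_k,0,\dots,0)$. As $\det P=\prod_i(1+\kappa p_i)^{-1/2}$, the call multiplies $\det W$ by
\[
\prod_i(1+\kappa p_i)^{1/2}\ge\exp\Big(\frac\kappa4\sum_ip_i\Big),
\]
where the inequality holds because $\ln(1+u)\ge u/2$ on $[0,1]$. In particular, $W$ stays invertible.

Each call increases $\|W\|$ by at most $A$, because $\|P\|\le1$, $\sum_ip_i\le1$ and $bs_i\ge1$. So $\|W\|\le1/B+AT$ at all times, and $\det W$ grows in total by a factor of at most $(1+ABT)^d\le e^{dL/2}$. The sum of $\sum_ip_i$ over all calls is thus at most $2dL/\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:pivot}}

For $i\in[k+1]$, let $\tau_i$ be the squared distance from $\tilde x$ to $\mathrm{span}(q_1,\dots,q_{i-1})$. The stopping rule gives $\tau_{k+1}\le1$. For $i\le k$ we have $\la\tilde x,q_i\ra^2=\tau_i-\tau_{i+1}$, and the greedy choice gives $\max\{1,\tau_i\}\le s_i^2\le d$. Therefore
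\[
\sum_{i\le k}\frac{\la\tilde x,q_i\ra^2}{s_i^2}
\le\sum_{i\le k}\int_{\tau_{i+1}}^{\tau_i}\frac{du}{\max\{1,u\}}
\le\int_0^d\frac{du}{\max\{1,u\}}=1+\ln d\le L .
\]
Also $|\la\tilde x,v\ra|\le\sqrt{\tau_{k+1}}\,\|v\|+\sum_{i\le k}|\la\tilde x,q_i\ra\la q_i,v\ra|$. The Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:tracker}}

Write $\EE_t=\EE[\,\cdot\mid\cF_{t,\ell}]$, and let $v_t=W\theta^*-m$ at the start of round $t$. Then $\|v_1\|\le1$, and in a call
\begin{equation}\label{eq:err}
\la x,\theta^*-\hat\theta\ra=\la x,W^{-1}v_t\ra=h\la\tilde x,v_t\ra .
\end{equation}

\noindent\textbf{Step 1: the recursion.} Given $\cF_{t,\ell}$, the draw is independent of the function $y_t$. By \eqref{eq:y},
\[
\EE_tU_t=\sum_i\frac{p_i}{s_i}\big(\la x_i,\theta^*\ra-f(x_i)+\EE_t\zeta_t(x_i)\big)q_i .
\]
Let $P_t$ be the matrix $P$ of round $t$, which is $\cF_{t,\ell}$-measurable. The update gives
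\[
v_{t+1}=P_t(v_t-\xi_t-\beta_t),\qquad
\xi_t=\frac{U_t-\EE_tU_t}b,\qquad
\beta_t=\frac1b\sum_i\frac{p_i}{s_i}\EE_t[\zeta_t(x_i)]\,q_i .
\]
In rounds without a call, put $P_t=I$ and $\xi_t=\beta_t=0$. Because the $q_i$ are orthonormal and $|\EE_t\zeta_t(x_i)|\le\bar c_t$,
\begin{equation}\label{eq:bias}
\|\beta_t\|\le\frac{\bar c_t}b\Big(\sum_i\frac{p_i^2}{s_i^2}\Big)^{1/2}
=\frac{\alpha\bar c_t}b\cdot\frac{\sqrt S}{\max\{d,S\}}\le\frac{\alpha\bar c_t}{b\sqrt d}.
\end{equation}
Since $\|U_t\|\le2$, we have $\|\xi_t\|\le4/b\le1/(10L)$. Moreover $\EE_t\xi_t=0$, and $\nu_t:=\EE_t\|\xi_t\|^2\le\EE_t\|U_t\|^2/b^2$.

\noindent\textbf{Step 2: the potential.} Let $\gamma_t=\|v_t\|^2-\|P_tv_t\|^2\ge0$. As $P_t$ is a symmetric contraction, expanding the square gives
\begin{equation}\label{eq:step}
\|v_{t+1}\|^2+\gamma_t\le\|v_t\|^2+2\|v_t\|\|\beta_t\|+2\|\beta_t\|^2+Z_t,
\qquad Z_t=2\|\xi_t\|^2-2\la P_t^2v_t,\xi_t\ra .
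\end{equation}
Let $Z_t'=Z_t$ if $\|v_t\|\le4$, and $Z_t'=0$ otherwise. Then $|Z_t'|\le10\|\xi_t\|\le1/L$, $\EE_tZ_t'\le2\nu_t$ and $\EE_t[(Z_t')^2]\le100\nu_t$. Apply Lemma~\ref{lem:conc}(i) to $LZ_t'$. With probability at least $1-e^{-L}$,
\begin{equation}\label{eq:Z}
\sum_{t\le n}Z_t'\le(2+100L)\sum_{t\le n}\nu_t+1\qquad\text{for all }n .
\end{equation}
Assume \eqref{eq:Z}, and let $n$ satisfy \eqref{eq:cond}. Then $\sum_{t\le n}\|\beta_t\|\le1$ by \eqref{eq:bias}, and $\sum_{t\le n'}Z_t'\le102/30+1<5$ for every $n'\le n$. If $\|v_t\|\le4$ for all $t\le n'$, summing \eqref{eq:step} yields
\[
\|v_{n'+1}\|^2+\sum_{t\le n'}\gamma_t\le1+8+2+5=16 .
\]
By induction on $n'$, we get $\|v_t\|\le4$ for all $t\le n$, and $\sum_{t\le n}\gamma_t\le16$.

\noindent\textbf{Step 3: counting mistakes.} A call with $S>d$ has $\sum_ip_i=\alpha$. By Lemma~\ref{lem:budget}, there are at most $2dL/(\kappa\alpha)$ such calls.

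Consider a mistake in a round $t\le n$ with $S\le d$. By \eqref{eq:err}, some $x\in\cX$ has $|\la\tilde x,v_t\ra|>8$. Since $\|v_t\|\le4$, Lemma~\ref{lem:pivot} gives $\sum_is_i^2\la q_i,v_t\ra^2>16/L$. Hence
\[
\gamma_t=\sum_i\frac{\kappa p_i}{1+\kappa p_i}\la q_i,v_t\ra^2
\ge\frac{\kappa\alpha}{2d}\sum_is_i^2\la q_i,v_t\ra^2>\frac{8\kappa\alpha}{dL},
\]
where the first inequality uses $p_i=\alpha s_i^2/d$ and $\kappa p_i\le1$. By Step 2 there are at most $2dL/(\kappa\alpha)$ such rounds. The two counts add up to $4dLb/(\alpha h)$. \qed

\section{Proofs of Results in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:gap}}

Work on $\cE$, and let $\sigma=\max_t\sigma_t/(R+1)$. Then $\Lambda_\ell\le\sigma^2Q_\ell\le\sigma^2\cR_\ell/h_\ell$, so \eqref{eq:level} gives
\[
\cR_\ell\le K_0L^{5/2}d\sigma\sqrt{\cR_\ell/h_\ell}+K_0L^2\Gamma .
\]
The inequality $x\le u\sqrt x+w$ implies $x\le u^2+2w$. Thus $\cR_\ell\le K_0^2L^5d^2\sigma^2/h_\ell+2K_0L^2\Gamma$. Over the levels with $192(R+1)h_\ell\ge\Delta$, the numbers $1/h_\ell$ sum to at most $384(R+1)/\Delta$. The second part of Lemma~\ref{lem:decomp} now gives the claim. \qed

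\subsection{Proof of Proposition~\ref{prop:lower}}

Let every $\cD_t$ be the unit ball, and draw $\mu^*$ uniformly from $\{\pm d^{-1/2}\}^d$. Put $n=\min\{T,\lfloor C_0/\varepsilon\rfloor\}$. In the first $n$ rounds, the adversary sets $r_t(a)=0$ whenever $|\la a,\mu^*\ra|\le\varepsilon$, and it changes nothing else. Hence $C\le n\varepsilon\le C_0$.

Fix the randomness of the agent, and let $a_1,\dots,a_n$ be its actions when every observed reward is $0$. By Hoeffding's inequality, $\mathbb P(|\la a_t,\mu^*\ra|>\varepsilon)\le2e^{-d\varepsilon^2/2}=1/(2T)$. With probability at least $1/2$, none of these $n$ events occurs. The agent then plays exactly these actions and loses at least $1-\varepsilon\ge1/2$ on each. Averaging yields a fixed $\mu^*$ with the stated property. \qed

\section{Proofs of Technical Lemmas in Section~\ref{sec:outline}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:decomp}}

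Fix a round $t$. Suppose that the set $\cX$ entering level $\ell$ contains $a_t^*$, and that the level neither plays nor fails. For every $x\in\cX$,
\[
\la a_t^*-x,\hat\theta_1\ra\ge\la a_t^*-x,\theta^*\ra-48h_\ell\ge-48h_\ell .
\]
So $a_t^*$ survives line~\ref{line:elim}. Every survivor $x$ has $\la a_t^*-x,\hat\theta_1\ra\le48h_\ell$, and hence $\la a_t^*-x,\theta^*\ra\le96h_\ell$.

Charge the round to the first level $\ell$ that plays or fails. The action $a_t$ lies in the set entering that level, so $\la a_t^*-a_t,\theta^*\ra\le192h_\ell$. For $\ell>1$ this follows from the previous paragraph, and for $\ell=1$ it holds because the left side is at most $2$. If no level plays or fails, then $\la a_t^*-a_t,\theta^*\ra\le96h_J\le48/T$. At most $Q_\ell+M_\ell$ rounds are charged to level $\ell$, and $\mu^*=(R+1)\theta^*$, which gives the first claim. Under gap $\Delta$, a round charged to a level with $192(R+1)h_\ell<\Delta$ has zero regret. \qed

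\subsection{Proof of Lemma~\ref{lem:event}}

For each $\ell,j\in[J]$ and $t_0\in[T]$, condition on $\cF_{t_0}$ and apply Theorem~\ref{thm:tracker} to the tracker $(\ell,j)$ created just before round $t_0$, if there is one. Thus (a) fails with probability at most $J^2Te^{-L}$.

Property (b) is Lemma~\ref{lem:conc}(iii) for $c_t/2$ and the filtration $(\cF_t)_t$. With the filtration $(\cF_{t,\ell})_t$, property (c) is Lemma~\ref{lem:conc}(iii) for $\rho_{t,\ell}^2/4$, and (d) is Lemma~\ref{lem:conc}(ii) for the indicator of a draw.

For (e), use the filtration $(\cF_{t,J+1})_t$. Both $a_t$ and the event $\{t\in\Psi_\ell\}$ are $\cF_{t,J+1}$-measurable, while the conditional law of $\eta_t$ is the same as given $\cF_t$. So $\mathbf 1\{t\in\Psi_\ell\}\eta_t(a_t)^2\in[0,1]$ has conditional mean at most $\mathbf 1\{t\in\Psi_\ell\}\sigma_t^2/(R+1)^2$, and Lemma~\ref{lem:conc}(ii) applies.

The total failure probability is at most $(J^2T+3J+1)e^{-L}\le5J^2Te^{-L}\le\delta$. \qed

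\subsection{Proof of Lemma~\ref{lem:energy}}

For $t\in\Psi_\ell$, let $e_t=y_t(a_t)-\la a_t,\Sigma_\ell^{-1}z_\ell\ra$ and $w_t=\|a_t\|^2_{\Sigma_\ell^{-1}}$, both computed before $a_t$ is recorded. If $a_t$ came from a draw, then $w_t\le1$ because line~\ref{line:forced} did not apply, and $|\rho_{t,\ell}|\le|e_t|$ because $y_t(a_t)\in[-1,1]$. Evaluating the right side of Lemma~\ref{lem:ridge} at $\theta^*$, we get
\[
\Err_\ell^*\le2\sum_{t\in\Psi_\ell}\frac{e_t^2}{1+w_t}
\le2+2\sum_{t\in\Psi_\ell}\big(\eta_t(a_t)+\zeta_t(a_t)\big)^2
\le2+4(2\Lambda_\ell+L)+4C_2,
\]
where the last inequality uses (e) and $|\zeta_t|\le c_t$. The claim follows since $L\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:level}}

Fix $\ell$ and drop it from the subscripts. An \emph{epoch} is a maximal interval of rounds that start with the same budget $b$. The budgets of all epochs sum to at most $2b^*$. Since $\Err\le4T$ and $n_j\le T$, a budget $b$ can be doubled only if $b<20\sqrt{LT}$ or $b<T$. The $r$-th epoch has $b=2^{r-1}\cdot50L$, so either case forces $2^r<T$. Hence there are at most $J$ epochs.

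\noindent\textbf{Step 1: the first condition of \eqref{eq:cond} always holds.} Every round starts with $\Err\le b^2/(100L)$. Indeed, a round adds at most $4$ to $\Err$, and a doubling raises the threshold by at least $75L$. So at the last round $n$ of an epoch with budget $b$, we have $\sum_{t\le n}\rho_t^2\le b^2/(100L)+4$. Every tracker of the epoch has $\|U_t\|\le|\rho_t|$. By (c),
\[
\sum_{t\le n}\EE\big[\|U_t\|^2\mid\cF_{t,\ell}\big]\le\frac{b^2}{50L}+8+16L\le\frac{b^2}{30L},
\]
where the last inequality holds because $b\ge50L$ gives $b^2/(75L)\ge24L$.

Call tracker $j$ of the epoch \emph{protected} if $2^{-j}\bar C\le b\sqrt d$. A protected tracker satisfies both conditions of \eqref{eq:cond}. By (a), it makes at most $N_j$ mistakes in the epoch.

\noindent\textbf{Step 2: the final budget.} Whenever $n_j$ increases, tracker $1$ or tracker $j$ makes a mistake. If tracker $1$ is protected, then all trackers are, and $n_j\le N_1+N_j\le2N_j$ throughout the epoch. Therefore $b$ is doubled only if $b<10\sqrt{L\,\Err^*}$ or $b<\bar C/(2\sqrt d)$. This proves the bound on $b^*$.

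\noindent\textbf{Step 3: failures.} In an epoch with budget $b$, let $j$ be the smallest protected index. It exists because $\bar C\le2T\le2^J$, and minimality gives $2^j\le2+2\bar C/(b\sqrt d)$. When the level fails, either tracker $j$ makes a mistake or $n_j$ increases. The restart rule keeps $n_j\le2N_j+1$. So the number of failures in the epoch is at most
\[
3N_j+1\le4N_j=\frac{2^{j+4}dLb}h\le\frac{32L\big(db+\sqrt d\,\bar C\big)}h .
\]
Summing over the epochs gives $hM\le64dLb^*+32JL\sqrt d\,\bar C$.

\noindent\textbf{Step 4: plays.} A play in line~\ref{line:forced} at least doubles $\det\Sigma$. This determinant never decreases, and it grows in total by a factor of at most $(1+A^2B^2T)^d\le e^{dL}$. So there are at most $2dL$ such plays. Applying Lemma~\ref{lem:budget} to the $J$ trackers of each epoch gives $\sum_t\pi_t\le4JdLb^*/h$. By (d),
\[
hQ\le8JdLb^*+L+2dL\le9JdLb^* .
\]
Adding the bound of Step 3 gives $\cR\le73JL(db^*+\sqrt d\,\bar C)$. \qed

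\section{Auxiliary Lemmas}

The first lemma is a standard form of Freedman's inequality. The second is the known loss identity for online ridge regression \citep{azoury}. We include their short proofs.

\begin{lemma}\label{lem:conc}
Let $(\mathcal G_t)$ be a filtration, let $X_t$ be $\mathcal G_{t+1}$-measurable, and write $\EE_t=\EE[\,\cdot\mid\mathcal G_t]$. Each of the following holds, for all $n$ simultaneously, with probability at least $1-e^{-L}$.
\begin{enumerate}
\item[(i)] If all $X_t\in[-1,1]$, then $\sum_{t\le n}X_t\le\sum_{t\le n}\EE_t[X_t+X_t^2]+L$.
\item[(ii)] If all $X_t\in[0,1]$, then $\sum_{t\le n}X_t\le2\sum_{t\le n}\EE_tX_t+L$.
\item[(iii)] If all $X_t\in[0,1]$, then $\sum_{t\le n}\EE_tX_t\le2\sum_{t\le n}X_t+4L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\big(\sum_{t\le n}(X_t-\EE_t[X_t+X_t^2])\big)$ is a supermartingale. Ville's inequality gives (i). For (ii) and (iii), apply (i) to $X_t$ and to $-X_t/2$, and use $X_t^2\le X_t$.
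\end{proof}

\begin{lemma}\label{lem:ridge}
Let $\lambda>0$ and $(x_i,y_i)\in\RR^d\times\RR$. Put $\Sigma_n=\lambda I+\sum_{i\le n}x_ix_i^\top$ and $\theta_n=\Sigma_n^{-1}\sum_{i\le n}y_ix_i$. Then
\[
\sum_{i\le n}\frac{(y_i-\la x_i,\theta_{i-1}\ra)^2}{1+\|x_i\|^2_{\Sigma_{i-1}^{-1}}}
=\min_\theta\Big\{\lambda\|\theta\|^2+\sum_{i\le n}(y_i-\la x_i,\theta\ra)^2\Big\}.
\]
\end{lemma}

\begin{proof}
The objective with $n-1$ samples equals its minimum plus $\|\theta-\theta_{n-1}\|^2_{\Sigma_{n-1}}$. Moreover, $\min_u\{\|u\|_\Sigma^2+(e-\la x,u\ra)^2\}=e^2/(1+\|x\|^2_{\Sigma^{-1}})$ for every real $e$. The claim follows by induction on $n$.
\end{proof}

\end{document}
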